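# The Collision-Check Complexity of Motion-Planning Roadmaps in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A roadmap in $\mathbb R^d$, fixed before the obstacles are known, is $(\delta,\varepsilon)$-complete if it always offers a collision-free path at most $t=1+\varepsilon$ times as long as the shortest path of clearance $\delta$. Validating all its edges takes a number of collision checks proportional to their total length. We prove that, for every fixed $t>1$ and all large $d$, the least possible edge length, in units of $\delta$ per volume of a $\delta$-ball, is
$$\Big(1+\Theta\big(1/\sqrt{t^2-1}\big)\Big)^d,$$
with absolute implied constants. The lower bound holds for every roadmap with a finite connection radius, and lattices give the upper bound. For large $t$ the optimum is $\exp(\Theta(d/t))$, although $e^{o(d)}$ samples per ball and $\exp(O(d/t^2))$ neighbors per sample are each achievable separately. We explain this by a trade-off between samples, edges and stretch. For fixed $\varepsilon\ge 3/4$ we also find the exact optimal base, $\sqrt{2t^2/(t^2-1)}$, among roadmaps with $e^{o(d)}$ samples per ball.

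## I. Introduction

Sampling-based planners replace the free space of a robot by a graph, and much of their running time goes into testing its edges for collisions [1]. Their classical guarantees, such as asymptotic optimality [2], describe the limit of infinitely many samples, even when the samples are deterministic [3].

Tsao, Solovey and Pavone [4] introduced $(\delta,\varepsilon)$-completeness as a guarantee for a finite budget, and showed that a sufficiently fine covering of space provides it. Dayan et al. [5] found a more economical covering. Panasoff and Solovey [6] placed these constructions within lattice theory and proposed the lattice $A_d^*$. They also argued that edge length predicts running time better than the number of samples does. They called this measure *collision-check complexity* and asked how to minimize it.

All these constructions rest on one sufficient condition, and the lower bound of [4] does not address edge length or stretch. It has therefore been unclear how many collision checks a given solution quality requires, whether lattices are competitive with irregular graphs, and whether using few samples is the right goal.

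The nearest analogue is the theory of Euclidean spanners. In fixed dimension, lower bounds there come from counting edges nearly parallel to a given direction [7], [8]. In high dimension, $n^{1+O(1/t^2)}$ edges suffice for stretch $t$ on $n$ points, up to logarithmic factors [9]; see [10] for recent work on lower bounds. A roadmap may choose its own vertices, but its paths must stay inside an unknown corridor. This constraint turns out to produce the exponent $1/t$.

**Contribution.** We consider Euclidean roadmaps that are fixed independently of the obstacles, and count samples and edge length per volume of a $\delta$-ball. Write $t=1+\varepsilon$ and $\kappa=t/\sqrt{t^2-1}$.

1. For every fixed $\varepsilon>0$ and large $d$, the optimal collision-check complexity is $(1+\Theta(1/\sqrt{t^2-1}))^d$, both for arbitrary roadmaps and for lattice roadmaps (Theorem 5).
2. With $e^{ad}$ samples and edge length $e^{bd}$, the best stretch is $\Theta(1/\sqrt{ab})$. This holds when $a\le b$, $b$ is below an absolute constant, and $ab$ exceeds a constant multiple of $(\ln d)/d$ (Theorems 2 and 4).
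3. With $e^{o(d)}$ samples, the edge length is at least $(\sqrt2\kappa-o(1))^d$ for every fixed $\varepsilon$. A probabilistic roadmap (PRM) on a lattice attains this rate when $\varepsilon\ge3/4$ (Theorem 6).
4. For fixed $\varepsilon$, the least branching factor of a complete lattice roadmap is $(\kappa+o(1))^d$ (Theorem 3).

The main new argument is the lower bound in the second item. Inside a typical corridor, a sparse roadmap must move sideways by a constant amount whenever it advances slightly, and it can move sideways only as slowly as a random walk does. The constructions use one substantial outside result, the smooth lattice coverings of Ordentlich, Regev and Weiss [11].

**Organization.** Section II defines the problems and Section III constructs the roadmaps. Section IV determines the branching factor. Section V proves the lower bounds on collision checks and the main theorem. Sections VI and VII discuss consequences and limitations.

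## II. Preliminaries

Let $d\ge3$. We write $\mathcal B_\rho(p)$ for the closed ball of radius $\rho$ around $p$, $\mathcal B_\rho$ for the one around the origin, and $\omega_d$ for the volume of $\mathcal B_1$.

A problem $(\mathcal C_f,q_s,q_g)$ consists of a free space $\mathcal C_f\subseteq\mathbb R^d$, a start and a goal. A path is *$\delta$-clear* if its closed $\delta$-neighborhood lies in $\mathcal C_f$. The infimum length of such paths from $q_s$ to $q_g$ is $\mathrm{OPT}_\delta$.

### A. Roadmaps and completeness

**Definition 1 (Roadmap).** A roadmap $G=(X,E,r)$ consists of a locally finite sample set $X\subset\mathbb R^d$, a radius $r<\infty$, and a set $E$ of segments of length at most $r$ between samples. To answer a problem, we join $q_s$ and $q_g$ to all points of $X\cup\{q_s,q_g\}$ within distance $r$, and then delete every vertex and edge not contained in $\mathcal C_f$.

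The roadmap is a *PRM* if $E$ joins all pairs within distance $r$. It is a *lattice roadmap* if $X$ is a lattice $\Lambda$ and the neighbors of each $x\in\Lambda$ are $x+N_0$, for a symmetric set $N_0\subset\Lambda\setminus\{0\}$.

**Definition 2 ($(\delta,\varepsilon)$-completeness [4], [6]).** A roadmap is $(\delta,\varepsilon)$-complete if, whenever $\mathrm{OPT}_\delta<\infty$, the resulting graph has a path from $q_s$ to $q_g$ of length at most $(1+\varepsilon)\mathrm{OPT}_\delta$.

We rescale so that $\delta=1$ and say that such a roadmap *has stretch* $t=1+\varepsilon$. By local finiteness, it suffices to find a graph path of length at most $tL$ for each $1$-clear path of length $L$. Put
$$\tau(t)=\frac1{\sqrt{t^2-1}},\qquad \kappa(t)=t\,\tau(t)=\sqrt{1+\tau(t)^2}.$$
An angle with cosine $1/t$ has sine $1/\kappa(t)$.

### B. Problem definition

Let $Q_R=[-R/2,R/2]^d$. The *density* of a point set $Y$ and the *collision-check complexity* of a roadmap are
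$$\nu(Y)=\omega_d\limsup_{R\to\infty}\frac{|Y\cap Q_R|}{R^d},\qquad \chi(G)=\omega_d\limsup_{R\to\infty}\frac1{R^d}\sum_{e\in E}\operatorname{length}(e\cap Q_R).$$
For a lattice roadmap,
$$\chi(G)=\tfrac12\,\nu(\Lambda)\sum_{v\in N_0}\|v\|.\tag{1}$$

The two objectives of [6] are the number of neighbors and the sum in (1), for a PRM with one prescribed radius. We let the designer choose the radius and the edges as well. The factor $\nu(\Lambda)$ is then essential, since shrinking a lattice makes the sum alone arbitrarily small.

**Problem 1 (Local sample complexity).** Minimize $|N_0|$ over lattice roadmaps of stretch $t$.

**Problem 2 (Collision-check complexity).** Minimize $\chi(G)$ over all roadmaps of stretch $t$.

### C. Elementary facts

- **(G1)** If $y=(1-\lambda)p+\lambda p'$, then for every $z$,
$$(1-\lambda)\|z-p\|^2+\lambda\|z-p'\|^2=\|z-y\|^2+\lambda(1-\lambda)\|p-p'\|^2.$$
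- **(G2)** A cap of the unit ball at distance $\xi$ from the center lies in a ball of radius $\sqrt{1-\xi^2}$. Two unit balls with centers at distance $g\le2$ intersect inside a ball of radius $\sqrt{1-g^2/4}$. Also, $\omega_{d-1}\le d\,\omega_d/2$.
- **(G3)** A uniformly random unit vector is within distance $\sigma\le1$ of a given two-dimensional subspace with probability $\sigma^{d-2}$. Hence its angle with a given line has sine at most $\sigma$ with probability at most $\sigma^{d-2}$.

Every complete roadmap has $\nu(X)\ge1/(3d+2)$, by an argument like that of [4]. Take as free space the unit neighborhood of a path with two perpendicular legs of length $3$. Its volume is at most $(3d+2)\omega_d$. The ends of the path do not see each other, so every translate of this set contains a sample. We therefore call a sequence of roadmaps, one in each large dimension, *sample-optimal* if $\nu(X)\le e^{o(d)}$.

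## III. Lattice-based roadmaps

### A. Useful lattices

The following statement follows from [11, Theorem 1.2] by a union bound over three balls.

**Lemma 1 (Smooth coverings [11]).** Let $d$ be sufficiently large and $V>0$. Take three radii whose balls have volume at least $d^4V$. There is a lattice of covolume $V$ such that every ball $\mathcal B$ with one of these radii contains between $\frac12\operatorname{vol}(\mathcal B)/V$ and $\frac32\operatorname{vol}(\mathcal B)/V$ lattice points.

In such a lattice we can control the direction of the rounding error.

**Lemma 2 (Nearly orthogonal rounding).** Fix $0<\beta\le\rho$ and $0<\xi<1$. For all large $d$ there is a lattice $\Lambda$ with
$$\nu(\Lambda)=d^4\big(\beta\sqrt{1-\xi^2}\big)^{-d},\qquad |\Lambda\cap\mathcal B_\rho|\le2\nu(\Lambda)\rho^d,$$
and the following property. For every point $y$ and any vectors $v_1,\dots,v_d$, there is a $w$ with $y+w\in\Lambda$, $\|w\|\le\beta$, and $|\langle w,v_i\rangle|\le\xi\beta\|v_i\|$ for all $i$.

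*Proof.* Apply Lemma 1 to the radii $\beta\sqrt{1-\xi^2}$, $\beta$ and $\rho$, choosing $V$ so that the smallest ball has volume $d^4V$. The ball $\mathcal B_\beta(y)$ contains at least $\frac12d^4(1-\xi^2)^{-d/2}$ lattice points. The constraints exclude $2d$ caps, each containing at most $\frac32d^4$ lattice points by (G2). For large $d$ some point remains. ∎

The second family has many short vectors. Given $k\le d$ and $\beta\le1$, divide the coordinates into $k$ blocks of sizes $m_j\in\{\lfloor d/k\rfloor,\lceil d/k\rceil\}$. In block $j$ take a lattice $\Lambda_j$ with covering radius
$$\mu_j=\beta\sqrt{m_j/d}\le\sqrt{2/k}$$
and covering density $\omega_{m_j}\mu_j^{m_j}/\operatorname{covol}(\Lambda_j)=O(m_j^4)$. It exists by Lemma 1, or by the older theorem of Rogers [12]. The orthogonal sum $\Lambda=\Lambda_1\oplus\dots\oplus\Lambda_k$ has covering radius $\beta$. We call it a *block lattice*.

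**Lemma 3.** A block lattice satisfies $\nu(\Lambda)\le d^{O(k)}\beta^{-d}$, and $|\Lambda\cap\mathcal B_\rho|\le2\nu(\Lambda)e^{d\rho^2/2}$ for every $\rho$.

*Proof.* Covolumes multiply, so
$$\nu(\Lambda)\le\beta^{-d}\,\frac{\omega_d\,d^{d/2}}{\prod_j\omega_{m_j}m_j^{m_j/2}}\prod_jO(m_j^4).$$
Stirling's formula gives $\omega_mm^{m/2}=\Theta((2\pi e)^{m/2}/\sqrt m)$, which proves the first bound.

The Voronoi cell $P$ of the origin is symmetric and lies in $\mathcal B_1$. For $v\in\Lambda\cap\mathcal B_\rho$, at least half of $P$ satisfies $\langle v,y\rangle\le0$. Thus at least half of $v+P$ lies in $\mathcal B_{\sqrt{1+\rho^2}}$. Comparing volumes proves the second bound. ∎

### B. From lattices to complete roadmaps

**Theorem 1 (PRMs on smooth lattices).** Fix $t>1$.

1. For all large $d$, some lattice PRM of stretch $t$ has $\chi\le(8\kappa(t))^d$.
2. If $t\ge7/4$, there are sample-optimal lattice PRMs of stretch $t$ with $r=\sqrt2\kappa(t)+o(1)$ and $\chi\le(\sqrt2\kappa(t)+o(1))^d$.

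*Proof.* We first treat rounding errors as exactly orthogonal. Adjoin new orthonormal directions $\mathbf e_1,\mathbf e_2,\dots$ to $\mathbb R^d$. A *lifted polygon* has vertices $\hat x_0=y_0=q_s$, $\hat x_n=y_n=q_g$, and $\hat x_i=y_i+\beta\mathbf e_i$ with $y_i\in\mathbb R^d$ for $0<i<n$. For constants $\beta\le\theta<1$, $\rho\ge\beta$ and $1<t'<t$, consider the statement:

> $(*)$ In every dimension, every path of finite length $L$ has a lifted polygon of length at most $t'L$, with edges of length at most $\rho$, that stays within distance $\theta$ of the path.

*From lifted polygons to a PRM.* Assume $(*)$. Fix a small $\xi$, put $r=(1+\xi)\rho$, and take the lattice of Lemma 2 for $\beta$, $r$ and $\xi$.

Mark $\lceil1/\xi\rceil+1$ equally spaced points on each lifted edge. For each mark choose a point of the path within distance $\theta$, and let $D$ be the vector from that point to the projection of the mark onto $\mathbb R^d$. Set $w_0=w_n=0$. For $i=1,\dots,n-1$ in turn, obtain $w_i$ from Lemma 2 at $y_i$. Use as constraints $w_{i-1}$, the vectors $y_{i\pm1}-y_i$, and the vectors $D$ of the two edges at $\hat x_i$. There are fewer than $d$ constraints when $d$ is large.

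Compare the polygon $x_i=y_i+w_i$ with the lifted one. Its $i$th edge is the sum of $y_i-y_{i-1}$, $w_i$ and $-w_{i-1}$. The lifted edge is a sum of three corresponding orthogonal vectors, with norms $\alpha_1,\alpha_2,\alpha_3$. Hence
$$\|x_i-x_{i-1}\|^2\le\sum_j\alpha_j^2+2\xi\sum_{j<l}\alpha_j\alpha_l\le(1+2\xi)\|\hat x_i-\hat x_{i-1}\|^2.$$
So every edge grows by a factor of at most $1+\xi$. The same expansion shows that the point corresponding to a mark is within $\sqrt{\theta^2+3\xi}$ of the path. The whole polygon is therefore within $\sqrt{\theta^2+3\xi}+\xi r$ of the path.

For small $\xi$ this distance is less than $1$ and $(1+\xi)t'\le t$. The PRM of radius $r$ then has stretch $t$, and (1) gives
$$\chi\le\nu(\Lambda)^2r^{d+1}=\Big(\frac{(1+\xi)\rho}{(1-\xi^2)\beta^2}+o(1)\Big)^d.\tag{2}$$

*Lifting an arc.* Consider an arc of length $\ell$ with ends $y,y'$ at distance $\Delta$. By (G1), its point at arc length $\lambda\ell$ has squared distance at most $\lambda(1-\lambda)(\ell^2-\Delta^2)$ from $(1-\lambda)y+\lambda y'$. Lifting one or both ends adds at most $((1-\lambda)^2+\lambda^2)\beta^2$. Consequently,
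$$\ell^2-\Delta^2\le2\beta^2\quad\Longrightarrow\quad\text{the edge stays within }\beta\text{ of the arc}.\tag{3}$$
Below, $\tau'=\tau(t')$ and $h=\sqrt2\beta\tau'$, so that $\sqrt{h^2+2\beta^2}=t'h=\sqrt2\beta\kappa(t')$.

*Part 1.* We prove $(*)$ for any $t'>1$, with $\beta=2/5$, $\theta=(1+\sqrt2)\beta$ and $\rho=2t'h$.

Cut the path into arcs, ending each when $t'^2\ell^2-\Delta^2$ first reaches $2\beta^2$ or the goal is reached. All arcs have length at most $h$ and satisfy the hypothesis of (3). All but the last have length at least $\sqrt2\beta/t'$, so their number $n$ is finite. Lift the cut points. Every edge except possibly the last has length at most $\sqrt{\Delta^2+2\beta^2}=t'\ell$. If $n=1$, nothing is lifted and we are done.

Otherwise we adjust the last interior vertex. Let $\ell,\ell'$ be the lengths of the last two arcs and $y$ their common end. The function
$$F(z)=\frac{\|z-\hat x_{n-2}\|^2}{\ell}+\frac{\|z-q_g\|^2}{\ell'}$$
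satisfies $F(y)\le t'^2(\ell+\ell')$. It is an increasing function of the distance from its minimizer $z^*$, which lies on the segment from $\hat x_{n-2}$ to $q_g$. Let $y^*$ be the projection of $z^*$ onto $\mathbb R^d$, and put $g=\|y-y^*\|$.

- If $g\ge\beta$, move $y$ a distance $\beta$ toward $y^*$ and add $\beta\mathbf e_{n-1}$. Call the result $z$. Since $(g-\beta)^2+\beta^2\le g^2$, we have $F(z)\le F(y)$.
- If $g<\beta$, put $z=z^*$, so again $F(z)\le F(y)$. This point lies on the segment between its neighbors and can be omitted as a vertex.

Replace $\hat x_{n-1}$ by $z$. By Cauchy–Schwarz, the part after $\hat x_{n-2}$ has length at most
$$\sqrt{(\ell+\ell')F(z)}\le t'(\ell+\ell')\le\rho.$$
In both cases $\|z-y\|\le\sqrt2\beta$. By (3), the polygon through the unlifted point $y$ stays within $\beta$ of the path, so the new polygon stays within $\theta$. This proves $(*)$. Since $\rho/\beta^2=5\sqrt2\,\kappa(t')$ and $5\sqrt2<8$, Part 1 follows from (2) with $t'$ close to $t$.

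*Part 2.* We prove $(*)$ for $t'\ge\sqrt3$ and any $\beta=\theta<1$, with $\rho=t'h$. Here $\tau'^2\le1/2$.

If $\|q_s-q_g\|\le\sqrt2\beta$, the direct segment works. Otherwise $L>2\beta\tau'$. We can then cut the path into two end arcs of a common length $\ell_0\in[\beta\tau',\beta\tau'+h/2]$ and zero or more interior arcs of length $h$. We have $\ell_0^2\le3\beta^2\tau'^2$, so all arcs have length at most $\sqrt2\beta$ and (3) applies. After lifting, an interior edge has length at most $t'h$. An end edge has squared length at most
$$\ell_0^2+\beta^2\le\min\{t'^2\ell_0^2,\rho^2\}.$$
This proves $(*)$. As $7/4>\sqrt3$, we may let $t'\to t$, $\beta\to1$ and $\xi\to0$ slowly with $d$. Lemma 2 and (2) give the stated bounds. ∎

For large stretch it is better to change one block of coordinates at a time.

**Theorem 2 (Roadmaps on block lattices).** There is an absolute constant $C_0\ge12$ such that, if $0<a\le b\le1$ and $ab\ge C_0(\ln d)/d$, some lattice roadmap has
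$$\nu\le e^{ad},\qquad\chi\le e^{bd},\qquad\text{and stretch }216/\sqrt{ab}.$$

*Proof.* Put $k=\lceil26/b\rceil\le27/b$ and $h=\sqrt{a/27}\le1/\sqrt k$. For large $C_0$ we have $k\le d$. Take a block lattice with $\beta=\sqrt{1-h^2/4}$. Let $N_0$ consist of its nonzero vectors of length at most $5/\sqrt k$, and set $r=5$.

*Size.* Since $\beta^{-d}\le e^{dh^2/6}$, Lemma 3 and (1) give
$$\nu\le d^{O(k)}e^{ad/162},\qquad\chi\le5\nu^2e^{25d/(2k)}\le d^{O(k)}e^{13d/k}\le d^{O(k)}e^{bd/2}.$$
For large $C_0$ the factors $d^{O(k)}$ are at most $e^{ad/2}$, and both size bounds follow.

*Moving inside a ball.* Let $z,z'\in\Lambda$ lie in a ball of radius at most $1$. Replace the blocks of $z$ by those of $z'$ one at a time, starting with the replacements that do not increase the distance to the center. The squared distance is a sum over blocks, so it first falls and then rises to its final value. The walk therefore stays in the ball. Its length is at most $\sqrt k\|z-z'\|\le2\sqrt k$.

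Suppose also that $z,z'$ are nearest lattice points to points $y,y'$ with $\|y-y'\|\le2h$. A nearest point is nearest in each block. Hence the move in block $j$ has length at most $2\mu_j+2h\le5/\sqrt k$, and the walk uses roadmap edges.

*Following a path.* Take a $1$-clear path of length $L$. If $\|q_s-q_g\|\le2$, the direct edge is free, so assume $L>2$. Choose points $q_s=p_0,\dots,p_n=q_g$ along the path with $\|p_i-p_{i-1}\|\le h$ and $n\le L/h+1$. As in [4], [5], identity (G1) gives
$$\mathcal B_\beta(y)\subseteq\mathcal B_1(p_{i-1})\cup\mathcal B_1(p_i)\subseteq\mathcal C_f\qquad\text{for all }y\in\overline{p_{i-1}p_i}.$$

Consider the points of this segment that have a nearest lattice point in $\mathcal B_1(p_{i-1})$, and those that have one in $\mathcal B_1(p_i)$. The two sets are closed and nonempty, and they cover the segment. They therefore share a point $y_i$, with nearest lattice points $z_i\in\mathcal B_1(p_{i-1})$ and $z_i'\in\mathcal B_1(p_i)$. Let $z_0'$ and $z_{n+1}$ be nearest to $q_s$ and $q_g$.

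Walk from $z_i$ to $z_i'$ inside $\mathcal B_\beta(y_i)$, and from $z_i'$ to $z_{i+1}$ inside $\mathcal B_1(p_i)$. Including the two query edges, the length is at most
$$2+2\sqrt k\,(2n+1)\le8\sqrt k+\frac{4\sqrt k}{h}L\le\frac{8\sqrt k}{h}L\le\frac{216}{\sqrt{ab}}L.\qquad∎$$

## IV. Sample complexity

Problem 1 is governed by the classical estimate for covering a sphere by caps (see [13]).

**Theorem 3 (Optimal branching factor).** For fixed $t>1$, the least $|N_0|$ over lattice roadmaps of stretch $t$ is $(\kappa(t)+o(1))^d$.

*Proof.* Consider obstacle-free problems whose goal recedes in a direction $u$. They show that some $v\in N_0$ satisfies $\langle v,u\rangle\ge\|v\|/t$. By (G3), each $v$ serves at most a fraction $\kappa(t)^{-(d-2)}$ of all directions. This gives the lower bound.

For the upper bound, fix $1<t'<t''<t$, then a small $\xi$, then a small $\beta$. Put $\rho=(1+\xi)\kappa(t')\beta$. Take the lattice of Lemma 2, with $N_0=(\Lambda\cap\mathcal B_\rho)\setminus\{0\}$ and $r=2$. For any unit vector $u$, rounding $\beta\tau(t')u$ under the constraint $u$ gives $v\in N_0$ with $\langle v,u\rangle\ge(\tau(t')-\xi)\beta$. If a target lies in direction $u$ at distance $D\ge\sqrt\beta$, this step reduces the distance by at least
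$$\langle v,u\rangle-\frac{\rho^2}{2D}\ge\frac{\rho}{t''},$$
by the choice of $\xi$ and $\beta$.

As before, we may assume that the $1$-clear path has length $L>2$. Place $n\le3L$ targets along it, at most $1/2$ apart and ending at $q_g$. Start at a lattice point within $\beta$ of $q_s$, and approach each target in turn until it is within $\sqrt\beta$. The walk stays in the unit ball around its current target. Including the query edges, its length is at most $t''(L+n\sqrt\beta)+2\sqrt\beta\le tL$. Finally,
$$|N_0|\le2d^4\big((1+\xi)\kappa(t')/\sqrt{1-\xi^2}\big)^d,$$
and we let $t'\to t$ and $\xi\to0$. ∎

**Discussion.** For large fixed $t$, Theorem 1 achieves density $e^{o(d)}$ and Theorem 3 achieves $\exp(\Theta(d/t^2))$ neighbors. In view of (1), one might expect $\chi=\exp(O(d/t^2))$ to be possible. We now show that it is not, for any roadmap.

## V. Collision-check complexity

### A. A random corridor

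Choose $p$ uniformly in $Q_R$ and, independently, a uniform unit vector $u$. Write each point as $x=p+s(x)u+w(x)$ with $w(x)\perp u$. We call $s(x)$ its *height* and $w(x)$ its *offset*. The *corridor* is $T=\{x:\|w(x)\|\le1\}$.

Bounds on probabilities and expectations are meant in the limit $R\to\infty$, with all other parameters fixed. We use three observations.

- **(R1)** Suppose each $y\in Y$ is assigned a set $A_y$ of volume at most $\alpha\omega_d$, within a fixed distance of $y$. Then the expected number of $y$ with $p\in A_y$ is at most $\alpha\nu(Y)$.
- **(R2)** For bounded $s$, the laws of $(p+su,u)$ and $(p,u)$ agree up to vanishing total variation. The two pairs define the same corridor.
- **(R3)** If $G$ has stretch $t$, then for all $p,u$ and $L\ge1$, the graph $(X,E)$ contains a simple path in $T$ from height below $0$ to height above $L$, of length at most $t(L+2r+2)$.

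For (R3), take $\mathcal C_f=T$, $q_s=p-(r+1)u$ and $q_g=p+(L+r+1)u$, and drop the two query edges from a shortest graph path.

The first lemma adapts the counting of nearly parallel edges from [7], [8].

**Lemma 4 (Aligned edges).** Let $I$ be a bounded interval, $0<\sigma\le1$ and $0\le g<2$. Consider the edges contained in $T$ whose angle with $u$ has sine at most $\sigma$ and whose endpoints have offsets at least $g$ apart. Their expected total length at heights in $I$ is at most
$$|I|\,d\,\chi(G)\big(\sigma\sqrt{1-g^2/4}\big)^{d-2}.$$

*Proof.* Fix an edge and a point on it. The angle condition has probability at most $\sigma^{d-2}$. Given $u$, the positions $p$ for which the point is counted have volume at most $|I|\,\omega_{d-1}(1-g^2/4)^{(d-1)/2}$, by (G2). Integrate over all edges. ∎

The next lemma says that points of a sparse set at different heights cannot have similar offsets. It was suggested by Ozarow's converse for multiple-description coding [14], which limits what two efficient descriptions can jointly reveal. Here, two points with similar offsets would reveal $u$ too accurately.

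**Lemma 5 (Decorrelation).** Fix $H\ge1$. Let $d\ge d_0(H)$, $a\ge12(\ln d)/d$ and $\nu(Y)\le e^{ad}$. With probability $1-O(1/d)$ the following holds. Whenever $x,x'\in Y$ have heights in $[-H,H]$ differing by $h>0$, and offsets $w,w'$ of norm at most $1+1/d$,
$$\|w'-\alpha w\|^2\ge\frac{h^2}{e^{7a}(1+h^2)-1}\qquad\text{for all }\alpha\le1.\tag{4}$$
In particular, $\|x-x'\|\ge1/2$ if $7a\le\min\{h^2,1/2\}$.

*Proof.* By the symmetry $u\mapsto-u$, it suffices to treat $s(x')>s(x)$. Fix multiples $s_0\in[-H-1,H]$ and $h_0\in[0,2H]$ of $1/d$. There are at most $d^3$ such pairs. By (R2), we may treat $p_0=p+s_0u$ as uniform and independent of $u$.

Let $Y_1$ and $Y_2$ be the points of $Y$ within distance $1+2/d$ and $(1+3/d)\sqrt{1+h_0^2}$ of $p_0$, respectively. Apply (R1) and Markov's inequality to each set. Except with probability $O(d^{-4})$,
$$|Y_1||Y_2|\le d^8e^{2ad}(1+h_0^2)^{d/2}.$$

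For each $(x,x')\in Y_1\times Y_2$, choose a two-dimensional subspace containing $x-p_0$ and $x'-p_0$. Define $\sigma$ by $\sigma^{-2}=e^{7a}(1+h_0^2)$. Given $p_0$ and the bound above, (G3) shows that $u$ is within $\sigma$ of one of these subspaces with probability at most
$$d^8(1+h_0^2)\,e^{-a(3d/2-7)}\le d^{-4}.$$
So, with probability $1-O(1/d)$, this happens for no pair $(s_0,h_0)$.

Now take $x,x'$ as in the statement, and round $s(x)$ and $h$ down to $s_0$ and $h_0$. Then $x\in Y_1$ and $x'\in Y_2$. Their subspace contains
$$(x'-p_0)-\alpha(x-p_0)=h'u+(w'-\alpha w),\qquad h'=h+(1-\alpha)(s(x)-s_0)\ge h.$$
With $g=\|w'-\alpha w\|$, the distance from $u$ to the line of this vector is $g/\sqrt{g^2+h'^2}$, and it exceeds $\sigma$. Hence $1+h^2/g^2\le e^{7a}(1+h^2)$, which is (4).

For the last claim take $\alpha=1$. The denominator in (4) is at most $14a+2h^2\le4h^2$. ∎

The third lemma says that, inside a typical ball, $n$ short steps through a sparse set travel only $O(\sqrt n)$ step lengths, however they are chosen.

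**Lemma 6 (Diffusive motion).** Let $1/d\le\eta\le1/4$ and $\nu(Y)\rho^d\le e^{\eta d}$. With probability at least $1-6e^{-\eta d}$, every sequence $y_0,\dots,y_n$ in $Y\cap\mathcal B_\rho(p)$ with steps of length at most $\rho\sqrt\eta$ satisfies
$$\|y_n-y_0\|^2\le56\rho^2\eta n.$$

*Proof.* Rescale so that $\rho=1$. Put $N(y)=Y\cap\mathcal B_{\sqrt\eta}(y)$, and call $y$ *light* if $|N(y)|\le e^{5\eta d}$. This property does not depend on $p$.

*All points near $p$ are light.* Let $\mathcal B'=\mathcal B_{\sqrt{1+5\eta}}(p)$. If $p\in\mathcal B_1(y)$ and $z\in N(y)\setminus\mathcal B'$, then $\langle z-y,y-p\rangle>2\eta$. This confines $p$ to a cap of volume at most $e^{-2\eta d}\omega_d$. Hence the points $p\in\mathcal B_1(y)$ for which more than half of $N(y)$ lies outside $\mathcal B'$ have volume at most $2e^{-2\eta d}\omega_d$.

By (R1), except with probability $2e^{-\eta d}$, every $y\in Y\cap\mathcal B_1(p)$ has at least half of $N(y)$ in $\mathcal B'$. Moreover, $\mathbb E|Y\cap\mathcal B'|\le e^{7\eta d/2}$, so $|Y\cap\mathcal B'|\le\frac12e^{5\eta d}$ except with probability $2e^{-\eta d}$. When both statements hold, all points of $Y\cap\mathcal B_1(p)$ are light.

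*Light sequences do not travel far.* At most $e^{5\eta nd}$ sequences of $n\ge1$ steps through light points start at a given $y_0$. If $\|y_n-y_0\|^2>56\eta n$, the points within distance $1$ of both ends have volume at most $e^{-7\eta nd}\omega_d$, by (G2). By (R1), such a sequence lies in $\mathcal B_1(p)$ with probability at most $e^{\eta d-2\eta nd}\le e^{-\eta nd}$. Only the finitely many $n$ with $56\eta n<4$ matter, and their contributions sum to at most $2e^{-\eta d}$. ∎

### B. Samples, collision checks and stretch

**Theorem 4 (Trade-off).** There are absolute constants $b_0,c_0>0$ with the following property. Let $12(\ln d)/d\le a\le b\le b_0$, and let $G$ be any roadmap of stretch $t$ with $\chi(G)\le e^{bd}$. Then $t\ge c_0/b$. If also $\nu(X)\le e^{ad}$, then $t\ge c_0/\sqrt{ab}$.

*Proof.* We take $b_0$ small, which also forces $d$ to be large.

Let $U$ be the union of the edges in those components of $(X,E)$ that have Euclidean diameter at least $1$. The paths of (R3) lie in $U$. Let $W$ be a maximal $1/d$-separated subset of $U$. Every point of $U$ is within $1/d$ of $W$. The open balls of radius $1/(2d)$ around the points of $W$ are disjoint, and each contains edge length at least $1/(2d)$. Thus
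$$\nu(W)\le2d\,\chi(G)\le e^{2bd}.$$

We claim that, with probability at least $3/4$, the following properties hold. The third is claimed only when $\nu(X)\le e^{ad}$.

- **(P1)** Points of $U\cap T$ with heights in $[-1,1]$ differing by at least $4\sqrt b$ are at least $0.4$ apart.
- **(P2)** A curve in $U\cap T$ with heights in $[-7\sqrt b,7\sqrt b]$, whose ends are at least $0.1$ apart, has length at least $c_1/\sqrt b$. Here $c_1>0$ is absolute.
- **(P3)** Samples in $T$ with heights in $[-1,1]$ differing by at least $3\sqrt a$ are at least $1/2$ apart.

Property (P3) is Lemma 5 for $X$. For (P1), apply Lemma 5 to $W$ with $H=2$ and $2b$ in place of $a$. Replace the two points by nearest points of $W$, and use $4\sqrt b-2/d\ge\sqrt{14b}$ and $1/2-2/d\ge0.4$.

For (P2), apply Lemma 6 to $W$ with $\rho=e^{25b}$ and $\eta=27b$. Cut a curve of length $\ell$ into $\lceil2\ell/\sqrt\eta\rceil$ equal parts and replace their ends by nearest points of $W$. These lie within $\sqrt{1+49b}+1/d\le\rho$ of $p$, and the steps have length at most $\sqrt\eta/2+2/d\le\sqrt\eta$. Therefore
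$$(0.1-2/d)^2\le56\rho^2(2\ell\sqrt\eta+\eta).$$
For small $b_0$ this gives (P2). Decrease $b_0$ further so that $c_1/\sqrt{b_0}>0.1$.

*Crossing a slab.* Put $h=4\sqrt b$ for the first assertion and $h=3\sqrt a$ for the second. Assume the properties above. Consider a portion of a path from (R3) that runs from a point $z$ of height $0$ to a point $z'$ of height $h$, staying between these heights. We show that $\|z-z'\|\ge0.1$, so that by (P2) this portion has length at least $c_1/\sqrt b$.

For $h=4\sqrt b$ this follows from (P1). For $h=3\sqrt a$, the edge through $z$ has an endpoint $x$ of height at most $0$, and the edge through $z'$ has an endpoint $x'$ of height at least $h$.

Suppose $\|x-z\|\ge0.1$, and take the segment of length $0.1$ from $z$ toward $x$. By (P1), its height varies by less than $4\sqrt b$. It thus lies in the range covered by (P2), but is too short to satisfy (P2). Hence $\|x-z\|<0.1$. The same argument gives $\|x'-z'\|<0.1$, since $h\le3\sqrt b$. Now (P3) gives $\|z-z'\|\ge0.3$.

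*Adding the slabs.* By (R2), for every $n$ there is a pair $(p,u)$ such that at least half of the pairs $(p+ihu,u)$, $0\le i<n$, have the properties above. The path from (R3) with $L=nh$ crosses the corresponding slabs during disjoint open time intervals. Hence
$$t\,(nh+2r+2)\ge\frac n2\cdot\frac{c_1}{\sqrt b}.$$
Letting $n\to\infty$ gives $t\ge c_1/(2h\sqrt b)$, which proves both assertions. ∎

Theorems 2 and 4 determine the best stretch up to a constant factor whenever $a\le b\le b_0$ and $ab\ge C_0(\ln d)/d$. They also lead to the main result.

**Theorem 5 (Optimal collision-check complexity).** There are absolute constants $c,C>0$ such that the following holds for every $t>1$ and all $d\ge d_0(t)$. Every roadmap of stretch $t$ satisfies
$$\chi\ge\Big(1+\frac{c}{\sqrt{t^2-1}}\Big)^d,$$
and some lattice roadmap of stretch $t$ satisfies
$$\chi\le\Big(1+\frac{C}{\sqrt{t^2-1}}\Big)^d.$$

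*Proof.* We first show that every roadmap of stretch $t$ satisfies
$$\chi\ge(\kappa(t)-o(1))^d.\tag{5}$$
Fix $t'>t$ and take a path from (R3). Its edges whose angle with $u$ has sine greater than $1/\kappa(t')$ change the height by at most $t(L+2r+2)/t'$ in total. The other edges must cover the rest of $[0,L]$. Apply Lemma 4 with $I=[0,L]$ and $g=0$, and let $L\to\infty$. This gives
$$1-t/t'\le d\,\chi\,\kappa(t')^{-(d-2)},$$
and (5) follows.

Let $t_0$ be a large absolute constant. For $t\le t_0$, the value $\tau(t)$ is bounded below, so both $\kappa(t)-1$ and $8\kappa(t)-1$ are $\Theta(\tau(t))$. The claim follows from (5) and Theorem 1.

For $t>t_0$ we have $1/t\le\tau(t)\le2/t$. The first assertion of Theorem 4, with $a=b=c_0/(2t)$, shows that $\chi>e^{c_0d/(2t)}$. Theorem 2, with $a=b=216/t$, gives a lattice roadmap with $\chi\le e^{216d/t}$. ∎

### C. Sample-optimal roadmaps

**Theorem 6 (Exact rate).** Fix $t>1$. Every sample-optimal sequence of roadmaps of stretch $t$ satisfies
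$$\liminf_{d\to\infty}\chi^{1/d}\ge\sqrt{\frac{2t^2}{t^2-1}}.$$
For $t\ge7/4$, a sample-optimal sequence of lattice PRMs of stretch $t$ attains this rate.

*Proof.* The upper bound is Theorem 1. For the lower bound, suppose that $\chi\le K^d$ along a subsequence, where $1<K<\sqrt2\kappa(t)$. Choose $t'>t$, $g\in(1,\sqrt2)$ and $h_0\in(0,1/t')$ such that
$$K\sqrt{1-g^2/4}<\kappa(t'),\qquad h_0+1/t'<1/t.$$
Put $H=4K+1$. With probability $1-o(1)$ as $d\to\infty$, the following hold.

- **(Q1)** Samples in $T$ with heights in $[-H,H]$ differing by at least $h_0$ have offsets at least $g$ apart.
- **(Q2)** An edge in $T$ that meets the heights $[-1,1]$ spans at most $4K$ in height.
- **(Q3)** An edge in $T$ with heights in $[-H,H]$, whose endpoints have offsets at least $g$ apart, spans at most $1/t'$ times its length in height.

For (Q1), apply Lemma 5 with $a\to0$. The right side of (4) tends to $1$, uniformly for $h\ge h_0$. Taking $\alpha=0$, with the two points in either order, shows that both offsets have norm $1-o(1)$. Taking $\alpha=\langle w,w'\rangle$ gives $1-o(1)\le\|w'-\alpha w\|^2\le1-\alpha^2$. Hence $\|w-w'\|=\sqrt2+o(1)$.

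An edge violating (Q2) has sine at most $1/(2K)$ and has length at least $1$ at heights in $[-2,2]$. An edge violating (Q3) has sine at most $1/\kappa(t')$ and length at least $g>1$. In both cases Lemma 4 shows that the expected number of violations tends to zero.

Call a height $s$ *good* if $(p+su,u)$ satisfies (Q1)–(Q3). Cut a path from (R3) into pieces as follows. Let $x_0$ be its first vertex, and let $x_{j+1}$ be the first vertex after $x_j$ of height at least $s(x_j)+h_0$. The intervals $[s(x_j),s(x_{j+1})]$ cover $[0,L-1]$.

Consider a piece of length $\ell$ whose interval contains a good height, and shift that height to $0$. The last edge of the piece starts below $s(x_j)+h_0\le h_0$ and ends at a nonnegative height, so it meets the heights $[-1,1]$. By (Q2), this edge and $x_j$ have heights in $[-H,H]$. By (Q1), $\ell\ge g>1$.

If the last edge gains less than $h_0$ in height, it gains less than $\ell/t'$. Otherwise, (Q1) and (Q3) show that it gains at most $\ell/t'$. The whole piece therefore gains at most $h_0+\ell/t'\le(h_0+1/t')\ell$.

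It follows that the good heights in $[0,L-1]$ have measure at most $(h_0+1/t')\,t\,(L+2r+2)$. By (R2), their expected measure is $(1-o(1))(L-1)$. Letting $L\to\infty$ and then $d\to\infty$ gives $1\le t(h_0+1/t')$, a contradiction. ∎

**Discussion.** For a lattice of covering density $\Theta_d$, the leading terms in [6] correspond to the base
$$\Theta_d^{2/d}\cdot\frac{2(1+\varepsilon)\sqrt{1+\varepsilon^2}}{\varepsilon^2}$$
for $\chi$, and $\Theta_d^{2/d}\to\pi e/6$ for $A_d^*$. This base grows like $\varepsilon^{-2}$ as $\varepsilon\to0$, whereas the optimal base grows like $\varepsilon^{-1/2}$. It stays above $2$ as $\varepsilon\to\infty$, whereas the optimal base tends to $1$. The table compares bases in the limit $d\to\infty$.

| $\varepsilon$ | [6] with $A_d^*$ | [6] with $\Theta_d=e^{o(d)}$ | Sample-optimal rate (Theorem 6) | Lower bound (5) |
|---|---|---|---|---|
| 1 | 8.05 | 5.66 | 1.63 | 1.15 |
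| 2 | 4.77 | 3.35 | 1.50 | 1.06 |
| 10 | 3.15 | 2.21 | 1.42 | 1.004 |

## VI. Algorithmic implications

Every roadmap constructed here has neighbor sets $x+N_0$. It can therefore be searched by the implicit A\* planner of [6], without a nearest-neighbor structure. In Theorems 2 and 3 the edges between samples may be much shorter than $r$, and only three query edges are needed for any one path: the direct edge and one at each end. Theorem 5 shows that giving up the lattice structure could improve only the constant multiplying $1/\sqrt{t^2-1}$.

The results also bear on the choice of lattice. A sample-optimal roadmap pays at least $2^{d/2}$ in edge length for large $d$, however large its fixed stretch is. For large $t$, spending $\exp(O(d/t))$ samples on a block lattice reduces the edge length to $\exp(O(d/t))$. In this regime, minimizing samples is exponentially wasteful in collision checks.

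## VII. Limitations and future work

**Constants and moderate dimensions.** The results concern large $d$, and we report no experiments. The constants in Theorem 5 are far apart, and the lattices come from an existence theorem. The exact base without a restriction on samples is left open, as is the sample-optimal rate for $\varepsilon<3/4$.

**Adaptive planners.** The lower bounds count all edges of a roadmap fixed before the obstacles are known. They do not bound the checks made by lazy search [15], or the size of roadmaps adapted to one environment [16].

**Other metrics.** The proofs rely on Euclidean clearance and length. It would be useful to know what replaces the exponent $1/t$ for the product metrics of multi-robot planning and for systems with dynamics.
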